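# Online Learning in Adversarial Linear MDPs in Nearly Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes in which an adaptive adversary picks the rewards, the learner sees only the rewards along its own trajectory, and the transition function is unknown. We show that regret of order $\sqrt T$ can be achieved without forming a $d\times d$ matrix or storing past data. With $d$ features, horizon $H$ and $K$ actions, our algorithm keeps $\widetilde{\mathcal O}(dH+K)$ numbers in memory and performs $\widetilde{\mathcal O}(Kd)$ operations per step. Up to logarithmic factors, this is the cost of executing a single greedy linear policy. The regret bound holds with high probability, is polynomial in all problem parameters, and needs neither a simulator nor an exploratory policy.

## 1 Introduction

In an adversarial Markov decision process (MDP), a learner plays $T$ episodes of length $H$ in an environment with fixed dynamics and rewards that change arbitrarily between episodes. Under bandit feedback, it observes only the rewards that it collects. Its regret compares these with the total reward of the best fixed policy. To handle large state spaces, one commonly assumes that rewards and transitions are linear in $d$ known features.

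A linear value function has only $d$ parameters per layer, and classical methods such as temporal-difference learning update it in $\mathcal O(d)$ time. Algorithms with regret guarantees use much more, because they rely on feature covariance matrices both to estimate rewards and to explore.

The Online Q-REPS algorithm of Neu and Olkhovskaya [2021], which attains $\sqrt T$ regret for known dynamics, shows where this cost arises. Its reward estimator, Matrix Geometric Resampling, can be computed with vector operations alone. Its policies nevertheless have $d^2$ parameters per layer, because constraints on mean features do not control feature covariances. That paper asks whether knowledge of the dynamics can be dropped and whether the updates can be made cheaper. We address the two questions together.

Our main result is an algorithm with regret $\widetilde{\mathcal O}(d^8H^{10}R^3\sqrt{KT})$, where $R$ bounds the norms of the model parameters. It does not know the dynamics and tolerates an adaptive adversary. It stores logarithmically many vectors per layer, and its running time is nearly linear in the size of the features it reads. The dependence on $T$ is optimal up to logarithmic factors. We have not optimized the polynomial factor.

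Online learning in MDPs with changing rewards goes back to Even-Dar et al. [2009], and Zimin and Neu [2013] settled the episodic tabular case with known dynamics. For linear MDPs with unknown dynamics and bandit feedback, Luo et al. [2021] obtained regret of order $T^{14/15}$. After several improvements, Liu et al. [2024] reached $T^{3/4}$ efficiently and $\sqrt T$ inefficiently. Polynomial-time algorithms with $\sqrt T$ regret were then found by Liu et al. [2026], Kulkarni et al. [2026] and Levy et al. [2026]. The last of these has regret $\widetilde{\mathcal O}((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt T)$, a much better polynomial than ours, and works with Gram matrices.

Memory has been studied for fixed rewards. The algorithm of Jin et al. [2020] stores all its data. John et al. [2024] trade memory against the regret exponent, and Zanette and Wainwright [2022] keep the $\sqrt T$ rate with $\widetilde{\mathcal O}(d^3H^2)$ memory and $\mathcal O(Kd^2)$ time per step. For adversarial linear MDPs with unknown dynamics, we know of no earlier algorithm with memory subquadratic in $d$ whose regret is sublinear in $T$ and polynomial in the other parameters.

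Changing rewards pose two obstacles to gradient-based estimation, and our main ideas address them in turn.

The first obstacle is that a gradient estimator lags behind a moving target, and an adversary can correlate this lag with the movements of the policy. We use a form of mirror descent that is attracted to all of its past iterates, with weight about $k^{-2}$ at lag $k$. It keeps $\widetilde{\mathcal O}(\sqrt T)$ regret under *arbitrary* estimation errors, provided that they sum to $\mathcal O(\sqrt{|\mathcal I|})$ on every time interval $\mathcal I$.

The second obstacle is that the estimator needs a long run of samples from one distribution, whereas adversarial bandit algorithms keep changing their sampling distribution. We show that $\mathrm{poly}(d,H,\log T)$ changes suffice. When exploring with a policy becomes expensive, the learner has gained a lead over that policy, and this lead can pay for estimating it less accurately later. The leads over all policies form a linear function of their mean features, which takes $dH+1$ numbers to store.

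Related uses of negative regret appear in Agarwal et al. [2017] and Lee et al. [2020]. Our use of past iterates resembles the multipliers of Zames and Falb [1968] and the memory model of Benna and Fusi [2016]. Other borrowed tools are credited where they are used.

**Notation.** We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $\langle\mu,f\rangle=\sum_{x,a}\mu(x,a)f(x,a)$. The notation $\widetilde{\mathcal O}$ hides powers of $\ln(2dHKRT)$.

## 2 Preliminaries

The state space is finite but arbitrarily large. It consists of disjoint layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$, transitions lead from one layer to the next, and each state has $K$ actions.

Before episode $t$, the adversary chooses a reward function $r_t$ with values in $[0,1]$, knowing everything that happened in earlier episodes. The learner then generates a trajectory from $x_1$ and observes the rewards on it. Let $G_t$ be their sum, and let $v_t(\pi)$ be the expected return of a policy $\pi$ under $r_t$. The regret is

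$$\mathfrak R_T=\max_\pi\sum_{t=1}^T\big(v_t(\pi)-G_t\big).$$

**Assumption 1 (Linear MDP).** There is a known feature map with $\|\varphi(x,a)\|\le1$ such that, for $x\in\mathcal X_h$ and $x'\in\mathcal X_{h+1}$,

$$P(x'|x,a)=\langle\varphi(x,a),\psi(x')\rangle,\qquad r_t(x,a)=\langle\varphi(x,a),\theta_{t,h}\rangle .$$

The vectors $\psi(x'),\theta_{t,h}\in\mathbb R^d$ are unknown. For a known $R\ge1$, we have $\|\theta_{t,h}\|\le R$ and $\|\sum_{x'\in\mathcal X_{h+1}}f(x')\psi(x')\|\le R\|f\|_\infty$ for every function $f$.

In particular, on each layer the action-value function of any policy is linear in $\varphi$, with a parameter of norm at most $HR$.

A *strategy* is a nonnegative combination $\sigma=\sum_k\alpha_k\pi_k$ of policies whose mass $|\sigma|=\sum_k\alpha_k$ is at most one. A *trial* of $\sigma$ runs $\pi_k$ with probability $\alpha_k$. With the remaining probability the trial is *empty*, and its features and observations are recorded as zero.

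The occupancy measure $\mu^\pi=(\mu^\pi_1,\dots,\mu^\pi_H)$ and the value $v_t(\pi)$ extend linearly to strategies. We write $\mu^\sigma(x)$ for the state marginal, and

$$\bar\varphi_h(\sigma)=\langle\mu_h^\sigma,\varphi\rangle,\qquad\Sigma_h^\sigma=\langle\mu_h^\sigma,\varphi\varphi^\top\rangle .$$

A *linear form* is a function

$$c(\sigma)=b|\sigma|-\sum_{h=1}^H\langle\bar\varphi_h(\sigma),\bar\theta_h\rangle .\tag{1}$$

The learner stores it through its $dH+1$ coefficients and never needs to evaluate it.

## 3 Algorithm and main results

Padding with zero rewards, we assume that $T$ is a power of four. Let $\iota=\lceil c_0\ln(2dHKRT)\rceil$ for a sufficiently large absolute constant $c_0$. Let $L_1$ be the smallest power of two that is at least $32H\iota\sqrt T$, and set

$$J=dH\iota,\qquad\kappa=134\,d\iota^2,\qquad\kappa'=\iota^2\kappa HR,$$

$$\rho_n=336\,\iota^3(\kappa JHR)^2\sqrt{dK/n},\qquad\Gamma=2\kappa'L_1\rho_1 .$$

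"With high probability" means with failure probability at most $(dHKRT\iota)^{\mathcal O(1)}e^{-\iota/2}$, conditionally on the past. Polynomially many such events hold together with probability at least $1-1/T$.

The algorithm works in *blocks* of at most $L=2^\ell$ episodes. The policy update and the estimators restart in every block, so in Sections 3.1 and 3.2 time is counted from the start of the block.

### 3.1 The policy update rule

The update uses the following linear *filter*. Given inputs $g_1,g_2,\dots$, it starts from $m_{j,0}=0$ for $j=1,\dots,\ell$ and produces outputs $s_t$ by

$$s_t=\frac{g_t+\sum_j2^{-j}m_{j,t-1}}{\sum_j2^{-j}},\qquad m_{j,t}=(1-2^{-j})m_{j,t-1}+2^{-j}s_t .\tag{2}$$

Before episode $t$, a vector $w_{t,h}$ estimates the action values in layer $h$. Let $s_{t,h}$ be the output of the filter on $w_{1,h},\dots,w_{t,h}$, and let $\bar s_t$ be its output on the constant input $17\ell/L$.

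Each block also has a fixed uncertainty function $\hat u$ with values in $[0,1]$. For $x\in\mathcal X_h$, the policy is

$$\pi_t(a|x)=\frac1{K\tau(x,a)}\exp\left(\frac{\langle\varphi(x,a),s_{t,h}\rangle-\lambda_t(x)}{\tau(x,a)}-\bar s_t\right),\qquad\tau=1+\kappa HRL\,\hat u,\tag{3}$$

where $\lambda_t(x)$ makes the probabilities sum to one.

Action-dependent temperatures and penalties come from multi-scale expert algorithms [Bubeck et al., 2017; Chen et al., 2021]. Here they make the regret depend only on the uncertainty of the comparator, as in Gabbianelli et al. [2023].

### 3.2 The reward and value estimators

All regressions use the least-mean-squares (LMS) recursion

$$w_1=0,\qquad w_{t+1}=w_t+\beta\phi_t\big(y_t-\langle\phi_t,w_t\rangle\big),\qquad\beta=\frac1{64d\iota}.\tag{4}$$

Unrolling it gives

$$w_t=\beta\sum_{k<t}(I-\beta\phi_{t-1}\phi_{t-1}^\top)\cdots(I-\beta\phi_{k+1}\phi_{k+1}^\top)\,\phi_ky_k .$$

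Summing the iterates therefore performs Matrix Geometric Resampling [Neu and Olkhovskaya, 2020, 2021], with later episodes in place of simulated ones. Kulkarni et al. [2026] also draw their resamples from later episodes, and Bach and Moulines [2013] analyze averaged LMS for a fixed target.

### 3.3 The exploration rule

Fix a linear form $c$, which we call the *price*. We look for a cheap strategy under which the uncertainty of each policy is not much larger than its price, in the spirit of Agarwal et al. [2014]. Call $(\nu,\hat u)$ an *$n$-design* if $\nu$ is a strategy, $\hat u$ takes values in $[0,1]$, and the following hold.

- **(D1)** $c(\nu)\le\rho_n$.
- **(D2)** $\langle\mu^\pi,\hat u\rangle\le c(\pi)+\rho_n$ for every policy $\pi$.
- **(D3)** $\hat u(x,a)\ge\|\varphi(x,a)\|_{(I+n\Sigma_h^\nu)^{-1}}$ for all $h$, $a$ and $x\in\mathcal X_h\setminus\mathcal X_{\rm bad}$. Here $\mathcal X_{\rm bad}$ is a set that every policy visits at most $e^{-\iota/2}$ times in expectation.

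If $c\ge0$, then $\nu=0$ and $\hat u\equiv1$ form a $1$-design. Appendix B proves the following.

**Proposition 1.** *Let $n\le T$ be a power of four. Let $c$ be a linear form that is nonnegative on policies and has $\|\bar\theta_h\|\le1$ for all $h$. There is a routine $\mathrm{Design}(c,n)$ with these properties.*

1. *It requests at least one and at most $J(H+\iota)$ batches. A batch consists of $n$ independent trials of a strategy chosen by the routine.*
2. *It also requests at most $8JH\iota\sqrt n$ additional episodes with policies of its choice.*
3. *With high probability, the strategy of every batch has price at most $\rho_n$, and the output is an $n$-design.*
4. *It ignores the rewards, stores $\mathcal O(dH\iota+K)$ numbers, and uses $\mathcal O(HKd\iota)$ operations per episode. The function $\hat u$ can be evaluated in $\mathcal O(d\iota)$ operations.*

The price is a rescaling of a linear form $C_i$, called the *credit*, which estimates the learner's lead over each policy. The credit in use is replaced only when exploration becomes too costly. This event is called an *alarm*, and it ends an *epoch*.

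**Algorithm 1.** Set $C_1=0$. In each epoch $i=1,2,\dots$, do the following.

1. Set $c=C_i/(12\kappa'T)$, $(\nu,\hat u)=(0,1)$ and $C_{i+1}=C_i$.
2. For $n=1,4,16,\dots$, run $\mathrm{Design}(c,4n)$. Play its additional episodes when it asks for them, and serve each batch request with one block. When it returns, replace $(\nu,\hat u)$ by its output.

A block that serves a request for the strategy $\sigma$ has nominal length $L=L_1\sqrt n$ and exploration rate $\gamma=16\iota n/L$. For $t=1,\dots,L$, it proceeds as follows.

1. Draw $Y_t\in\{0,\dots,H+1\}$, giving probability $\gamma$ to each nonzero value.
   - If $Y_t=0$, follow $\pi_t$.
   - If $Y_t=h\in\{1,\dots,H\}$, run a trial of $\nu$ up to and including the action in layer $h$, and then follow $\pi_t$.
   - If $Y_t=H+1$, run a trial of $\sigma$. Pass the first $4n$ such trials to Design as they occur.
   - Whenever a trial is empty, spend the episode following $\pi_t$.
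2. For each layer $h$, update two copies $w_{t,h}$ and $w'_{t,h}$ of (4). If $Y_t=h$ and the trial is nonempty, both use the feature vector of the pair visited in layer $h$. The label for $w$ is the return from layer $h$ onward, and the label for $w'$ is the reward in layer $h$. Otherwise the features and labels are zero.
3. Update $\widehat G=\sum_{k\le t}\mathbb 1\{Y_k=0\}G_k/(1-(H+1)\gamma)$. If $\widehat G-\sum_{k\le t}G_k>3\sqrt J\,\Gamma$, raise an alarm, which ends the block and the epoch.

However the block ends, add to $C_{i+1}$ the linear form

$$\Delta(\cdot)=(\widehat G+\Gamma)|\cdot|-\hat v(\cdot)+2\,\mathrm{err}(\cdot),\tag{5}$$

where

$$\hat v(\cdot)=\sum_h\Big\langle\bar\varphi_h(\cdot),\sum_tw'_{t,h}\Big\rangle,\qquad\mathrm{err}(\cdot)=\frac L{12T}C_i(\cdot)+\Gamma|\cdot| .$$

The algorithm stops after $T$ episodes in total.

### 3.4 The regret bound

**Theorem 1.** *Under Assumption 1 and against any adaptive adversary, Algorithm 1 satisfies*

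$$\mathfrak R_T=\widetilde{\mathcal O}\big(d^8H^{10}R^3\sqrt{KT}\big)$$

*with probability at least $1-1/T$, and hence also in expectation. It stores $\mathcal O(dH\iota+K)$ numbers and performs $\mathcal O(HKd\iota)$ operations per episode.*

### 3.5 Implementation

We count real numbers and elementary operations on them, and assume that the features of the current state can be read on demand. Apart from the memory of Design, each layer needs $\ell\le\iota$ filter vectors and a constant number of vectors for the estimators and the credits. The function $\hat u$ is described by $6\iota$ vectors per layer. Together with Proposition 1, this gives the resource bounds of Theorem 1.

The normalizing constants in (3), and in (9) below, solve monotone scalar equations and are used only to sample actions. Bisection with $\mathcal O(\iota)$ steps gives total variation error $e^{-\iota}$ per action. The resulting run can be coupled to agree with the exact one with high probability, so we analyze exact sampling.

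## 4 Analysis

We state four lemmas and derive Theorem 1 from them. Their proofs are in Appendix A. The first shows that the policy update tolerates biased estimates. It is deterministic.

**Lemma 1.** *Let $L=2^\ell\ge2$, and let $\tau(a)\ge1$ for each of $K$ actions. Let $g_t,\hat g_t\in\mathbb R^K$ be two sequences of length at most $L$ such that, for every action $a$ and every time interval $\mathcal I$,*

$$\Big|\sum_{t\in\mathcal I}\big(\hat g_t(a)-g_t(a)\big)\Big|\le\tau(a)\sqrt{|\mathcal I|/L}.$$

*Let $s_t$ be the output of (2) on the inputs $\hat g_t-17\ell\tau/L$. Let $p_t(a)=e^{(s_t(a)-\lambda_t)/\tau(a)}/(K\tau(a))$, where $\lambda_t$ normalizes $p_t$. Then every action $a^*$ satisfies*

$$\sum_t\big(g_t(a^*)-\langle p_t,g_t\rangle\big)\le\ell\,\tau(a^*)\big(18+\ln(K\tau(a^*))\big).$$

The LMS recursion has errors of exactly this kind, however its target moves and however ill-conditioned the features are.

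**Lemma 2.** *Let $(\phi_t,y_t)_{t\le n}$, with $n\le2T$, be adapted to a filtration $(\mathcal F_t)$. Suppose that $\phi_t$ is independent of $\mathcal F_{t-1}$, with $\|\phi_t\|\le1$ and $\mathbb E[\phi_t\phi_t^\top]=\Sigma$. Suppose that $\mathbb E[y_t|\mathcal F_{t-1},\phi_t]=\langle\phi_t,q_t\rangle$ for an $\mathcal F_{t-1}$-measurable $q_t$, and that $|y_t|,\|q_t\|\le B$. With high probability, the iterates (4) satisfy $\|w_t\|\le\iota B$ for all $t$ and*

$$\Big\|\sum_{t\in\mathcal I}(w_t-q_t)\Big\|_{I+n\Sigma}\le\kappa B\sqrt{n|\mathcal I|}\quad\text{for every interval }\mathcal I\subseteq\{1,\dots,n\}.$$

We next record some properties of the schedule. If $JL_1>T$, then $\mathfrak R_T\le HT\le HJL_1$ and the regret bound is trivial. So assume $JL_1\le T$, and consider the first $J$ epochs.

Uninterrupted blocks have total length at most $T$. Each epoch has at most one other block. That block either is the first of its epoch or has at most twice the nominal length of its predecessor. Consequently,

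$$\sum_{\text{blocks}}L\le4T,\qquad L\le2T,\qquad4n\le T,\qquad(H+1)\gamma\le\sqrt{n/T}\le\tfrac12 .\tag{6}$$

Each epoch calls Design at most $\iota$ times, so there are at most $N=J^2\iota(H+\iota)$ blocks.

**Lemma 3.** *Consider a block of epoch $i$ in which $(\nu,\hat u)$ is an $n$-design. With high probability, the following hold when it ends, for all policies $\pi$ simultaneously.*

- *(a) $\Delta(\pi)\ge0$.*
- *(b) $\sum_t(v_t(\pi)-G_t)\le-\Delta(\pi)+\frac L{4T}C_i(\pi)+8\sqrt J\,\Gamma$.*
- *(c) If an alarm was raised, then $\Delta(\gamma\sigma+\gamma H\nu)\ge\sqrt J\,\Gamma$.*
- *(d) Every $w'_{t,h}$ has norm at most $\iota HR$. If the block was not interrupted, it contains at least $4n$ trials of $\sigma$.*

The hypotheses of Proposition 1 now follow by induction over blocks. Part (a) gives

$$0=C_1(\pi)\le C_2(\pi)\le\cdots\quad\text{for every }\pi.\tag{7}$$

By (5), an epoch multiplies the credit by $1+\sum L/(6T)$, where the sum is over its blocks, and then adds new terms. By (6), these factors have product at most $e^{2/3}<2$. Part (d) then bounds the norm of each vector coefficient of $C_i$ by $2\iota HRT\le12\kappa'T$, as required. In the same way, the scalar coefficient is at most $4HT+6N\Gamma$.

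We work from now on in the event that all these applications of Proposition 1 and Lemma 3 succeed. It has probability at least $1-1/T$.

**Lemma 4.** *Fewer than $J$ alarms are raised, so the first $J$ epochs cover the entire run.*

To finish the proof of Theorem 1, let $C$ be the sum of the forms $\Delta$ over all blocks. By (7), $0\le C_i(\pi)\le C(\pi)$. Summing part (b) of Lemma 3 and using (6), the regret against any $\pi$ over all blocks is at most

$$-C(\pi)+\frac{\sum_{\text{blocks}}L}{4T}\,C(\pi)+8N\sqrt J\,\Gamma\le8N\sqrt J\,\Gamma .$$

The additional episodes requested by Design contribute at most $8J^2H^2\iota^2\sqrt T$. Since $N\sqrt J=\widetilde{\mathcal O}(d^{5/2}H^{7/2})$ and $\Gamma=\widetilde{\mathcal O}(d^{11/2}H^6R^3\sqrt{KT})$, the theorem follows. ∎

## 5 Discussion

Theorem 1 shows that the $\sqrt T$ rate in adversarial linear MDPs does not require storing second-order information. Covariance matrices occur only in the analysis. Lemma 6 below explains what replaces the covariance constraints of Online Q-REPS: for log-barrier policies, matching mean features already gives the coverage we need.

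The result has three limitations. The polynomial factor is far larger than those achieved with unrestricted memory, and the best one possible with nearly linear memory is open. The regret grows as $\sqrt K$, a dependence that enters only through the compression step of Appendix B.1. Finally, we count real numbers and have not carried out a finite-precision analysis.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
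- J. Ash, C. Zhang, S. Goel, A. Krishnamurthy and S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. ICLR, 2022.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
- M. Benna and S. Fusi. Computational principles of synaptic memory consolidation. Nature Neuroscience, 2016.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- G. Gabbianelli, G. Neu and M. Papini. Online learning with off-policy feedback. ALT, 2023.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
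- P. G. John, A. Bhattacharyya, S. Maniu, D. Myrisiotis and Z. Wu. Efficient, low-regret, online reinforcement learning for linear MDPs. arXiv:2411.10906, 2024.
- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- H. Liu, C.-Y. Wei and J. Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. ICLR, 2024.
- H. Liu, C.-Y. Wei and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
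- H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- A. Moulin, G. Neu and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. 2025.
- G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.
- G. Neu and J. Olkhovskaya. Online learning in MDPs with linear function approximation and bandit feedback. NeurIPS, 2021. arXiv:2007.01612.
- I. Osband, J. Aslanides and A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- D. Woodruff and T. Yasuda. Online Lewis weight sampling. SODA, 2023.
- G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control, 1968.
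- A. Zanette and M. Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. ICML, 2022.
- A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

## Appendix A. Omitted proofs

### A.1 The proof of Lemma 1

Pad both sequences with zeros to length $L$. This changes neither the hypothesis nor the regret. Write $\tilde g_t=\hat g_t-17\ell\tau/L$. For $t\le0$, set $s_t=0$, $\lambda_t=0$ and $p_t(a)=1/(K\tau(a))$. Unrolling (2) gives

$$\tilde g_t=\sum_{k\ge1}\eta_k(s_t-s_{t-k}),\qquad\eta_k=\sum_{j=1}^\ell4^{-j}(1-2^{-j})^{k-1}.$$

These weights satisfy $\sum_kk\eta_k=\ell$. They also satisfy $\eta_k\ge4^{-j}/4$ whenever $k\le2^j$ and $1\le j\le\ell$.

Let $\mathrm{kl}(y,y')=y\ln(y/y')-y+y'$ and $D(p\|p')=\sum_a\tau(a)\,\mathrm{kl}(p(a),p'(a))$. Let $p^*$ be the point mass at $a^*$. The vectors $s_t$ and $\tau\ln(p_t/p_0)$ differ by a constant vector, so for $t\ge1$ the three-point identity gives

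$$\langle p^*-p_t,s_t-s_{t-k}\rangle=D(p^*\|p_{t-k})-D(p^*\|p_t)-D(p_t\|p_{t-k}).$$

For fixed $k$, the first two terms sum over $t$ to at most $kD(p^*\|p_0)$. Moreover, $D(p^*\|p_0)\le\tau(a^*)\ln(K\tau(a^*))$. Hence

$$\sum_t\langle p^*-p_t,\tilde g_t\rangle\le\ell\,\tau(a^*)\ln(K\tau(a^*))-\sum_a\tau(a)\mathcal D_a,\tag{8}$$

where $\mathcal D_a=\sum_{t,k}\eta_k\,\mathrm{kl}(p_t(a),p_{t-k}(a))$.

We show that the negative term absorbs the estimation errors. Fix an action, drop it from the notation, and let $e_t=\hat g_t-g_t$. For an interval $\mathcal I$, let $p_{\mathcal I}$ be the average of $p_t$ and let $e_{\mathcal I}$ be the sum of $e_t$. Let $\bar p$ be the average over all $L$ rounds. The Haar expansion reads

$$\sum_tp_te_t=\bar p\sum_te_t+\frac12\sum_{\mathcal I}(p_{\mathcal I^+}-p_{\mathcal I^-})(e_{\mathcal I^+}-e_{\mathcal I^-}),$$

where $\mathcal I$ ranges over dyadic intervals of length at least two, with left and right halves $\mathcal I^-$ and $\mathcal I^+$.

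The inequality $\mathrm{kl}(y,y')\ge(\sqrt y-\sqrt{y'})^2$ implies

$$|p_{\mathcal I^+}-p_{\mathcal I^-}|\le2\sqrt{p_{\mathcal I}\,\mathrm{kl}(p_{\mathcal I^+},p_{\mathcal I^-})}.$$

By joint convexity and the lower bound on $\eta_k$,

$$\mathrm{kl}(p_{\mathcal I^+},p_{\mathcal I^-})\le\frac4{|\mathcal I|^2}\sum_{t\in\mathcal I^+,\,t'\in\mathcal I^-}\mathrm{kl}(p_t,p_{t'})\le16\sum_{t\in\mathcal I^+,\,t'\in\mathcal I^-}\eta_{t-t'}\,\mathrm{kl}(p_t,p_{t'}).$$

Each pair $t'<t$ occurs for exactly one $\mathcal I$, so these quantities sum to at most $16\mathcal D$. Also, $\sum_{\mathcal I}|\mathcal I|p_{\mathcal I}/L=\ell\bar p$. The hypothesis and the Cauchy–Schwarz inequality now give

$$\sum_tp_te_t\le\tau\bar p+8\tau\sqrt{\ell\bar p\,\mathcal D}\le\tau\mathcal D+17\ell\tau\bar p .$$

Summing over actions and using $g_t=\tilde g_t+17\ell\tau/L-e_t$, we get

$$\sum_t\langle p_t,g_t\rangle\ge\sum_t\langle p_t,\tilde g_t\rangle-\sum_a\tau(a)\mathcal D_a .$$

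On the other hand, $\sum_tg_t(a^*)\le\sum_t\tilde g_t(a^*)+18\ell\tau(a^*)$. Combining these two bounds with (8) proves the lemma. ∎

### A.2 The proof of Lemma 2

We use the inequality of Freedman [1975] in the following form. If martingale differences are bounded in absolute value by $r$ and their conditional variances sum to at most $v$, then their sum has absolute value at most $\sqrt{2v\iota}+2r\iota/3$ with probability at least $1-2e^{-\iota}$.

The vectors $Z_t=\phi_t(y_t-\langle\phi_t,w_t\rangle)-\Sigma(q_t-w_t)$ are martingale differences, and

$$w_{t+1}=w_t+\beta\Sigma(q_t-w_t)+\beta Z_t=\beta\sum_{k\le t}(I-\beta\Sigma)^{t-k}(\Sigma q_k+Z_k).$$

Let $Z'_t=Z_t\mathbb 1\{\|w_t\|\le\iota B\}$ and $B'=2\iota B$. Along a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, the coordinate of $Z'_t$ is bounded by $2B'$ and has conditional variance at most $B'^2\lambda$. We also have $\beta^2\lambda\sum_{k\ge0}(1-\beta\lambda)^{2k}\le\beta$.

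Apply Freedman's inequality to each coordinate, and write $\Lambda_{\mathcal I}=I+|\mathcal I|\Sigma$. With high probability, for all $t$ and $\mathcal I$,

$$\Big\|\beta\sum_{k\le t}(I-\beta\Sigma)^{t-k}Z'_k\Big\|\le\sqrt d\,B'\Big(\sqrt{2\beta\iota}+\tfrac43\beta\iota\Big)\le\frac{\iota B}2,\qquad\Big\|\sum_{k\in\mathcal I}Z'_k\Big\|_{\Lambda_{\mathcal I}^{-1}}\le2\iota\sqrt d\,B'.$$

The operator norm of $\beta\Sigma(I-\beta\Sigma)^k$ is at most $1/(k+1)$. The targets $q_k$ therefore contribute at most $B(1+\ln n)\le\iota B/2$ to $\|w_{t+1}\|$. By induction, $\|w_t\|\le\iota B$ for all $t\le n+1$, and so $Z'_t=Z_t$ throughout.

For $\mathcal I=\{t_1,\dots,t_2\}$, put $S=\sum_{t\in\mathcal I}(w_t-q_t)$. Summing the recursion gives

$$\Lambda_{\mathcal I}S=S+|\mathcal I|\Big(\sum_{t\in\mathcal I}Z_t-\frac{w_{t_2+1}-w_{t_1}}\beta\Big).$$

Taking the $\Lambda_{\mathcal I}^{-1}$-norm yields

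$$\|S\|_{\Lambda_{\mathcal I}}\le|\mathcal I|B\big(2\iota+4\iota^2\sqrt d+128d\iota^2\big)\le\kappa B|\mathcal I| .$$

The claim follows because $I+n\Sigma\preceq(n/|\mathcal I|)\Lambda_{\mathcal I}$. ∎

### A.3 The proof of Lemma 3

Let $Q_t$ and $V_t$ be the value functions of $\pi_t$ under $r_t$. Include the adversary's choice of $r_t$ in $\mathcal F_{t-1}$. If the block is interrupted, continue it hypothetically with zero rewards.

The features given to the estimators of layer $h$ are i.i.d. with second moment $\gamma\Sigma_h^\nu$. Their targets are the parameters of $Q_t$ and $r_t$, which are predictable. Thus Lemma 2 applies with sample size $L$ and $B=HR$, and proves the first claim of (d). The second follows from a Chernoff bound, since $\gamma L=16\iota n$.

Since $\gamma L\ge n$, Lemma 2 and (D3) show that the hypothesis of Lemma 1 holds at every $x\in\mathcal X_h\setminus\mathcal X_{\rm bad}$, with $g_t=Q_t(x,\cdot)$ and $\hat g_t=\langle\varphi(x,\cdot),w_{t,h}\rangle$. Set $f=\iota^2\tau+\kappa'L\,\mathbb 1_{\mathcal X_{\rm bad}}$. Then, for all $x\in\mathcal X_h$ and all $a$,

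$$\sum_t\big(Q_t(x,a)-V_t(x)\big)\le f(x,a),\qquad\Big|\sum_t\langle\varphi(x,a),w'_{t,h}-\theta_{t,h}\rangle\Big|\le f(x,a).$$

At bad states this holds because the left sides are at most $HL$ and $\kappa HRL$, respectively. By (D2) and (D3),

$$\langle\mu^\pi,f\rangle\le\iota^2H+\kappa'L\big(c(\pi)+\rho_n+e^{-\iota/2}\big)\le\kappa'L\big(c(\pi)+2\rho_n\big)=\mathrm{err}(\pi).$$

In particular, $|\hat v(\pi)-\sum_tv_t(\pi)|\le\mathrm{err}(\pi)$.

For $h=0,\dots,H$, define

$$\mathrm{gap}_h(\pi)=\sum_t\sum_{k\le h}\langle\mu_k^\pi,V_t-Q_t\rangle,$$

and extend it linearly to strategies. By telescoping the Bellman equations, this is the total value lost by following $\pi$ in the first $h$ layers before switching to $\pi_t$. Thus $\mathrm{gap}_0=0$ and $\mathrm{gap}_H(\pi)=\sum_t(v_t(\pi_t)-v_t(\pi))$. The bound on $Q_t-V_t$ gives $\mathrm{gap}_h\le\mathrm{gap}_H+\mathrm{err}$.

By the Azuma–Hoeffding inequality, with high probability both $|\widehat G-\sum_tv_t(\pi_t)|$ and $|\sum_t(G_t-\mathbb E[G_t|\mathcal F_{t-1}])|$ stay below $\Gamma$ throughout the block. Definition (5) then gives

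$$\Delta\ge\mathrm{gap}_H+\mathrm{err}\ge\mathrm{gap}_h\qquad(h=0,\dots,H)$$

on all strategies. Taking $h=0$ proves (a).

The statistic $\widehat G-\sum_tG_t$ grows by at most $H$ per episode, so it never exceeds $3\sqrt J\,\Gamma+H$. Therefore

$$\sum_t(v_t(\pi)-G_t)\le\hat v(\pi)+\mathrm{err}(\pi)-\widehat G+3\sqrt J\,\Gamma+H=-\Delta(\pi)+3\,\mathrm{err}(\pi)+\Gamma+3\sqrt J\,\Gamma+H,$$

which implies (b).

Finally, at an alarm,

$$3\sqrt J\,\Gamma<\widehat G-\sum_tG_t\le2\Gamma+\gamma\,\mathrm{gap}_H(\sigma)+\gamma\sum_{h=1}^H\mathrm{gap}_h(\nu)\le2\Gamma+\Delta(\gamma\sigma+\gamma H\nu).$$

This proves (c). ∎

### A.4 The proof of Lemma 4

Suppose that epochs $1,\dots,J$ all end in alarms. Let $\bar\sigma_i=\gamma\sigma+\gamma H\nu$ be the strategy from the last block of epoch $i$. Both $\sigma$ and $\nu$ have price at most $\rho_n$, so (6) gives

$$C_i(\bar\sigma_i)\le12\kappa'T\sqrt{n/T}\,\rho_n=12\kappa'\rho_1\sqrt T\le\Gamma .$$

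By (7), $0\le C_k(\bar\sigma_i)\le\Gamma$ for every $k\le i$. By Lemma 3, $C_{i+1}(\bar\sigma_i)\ge\sqrt J\,\Gamma$.

Identify linear forms with vectors in $\mathbb R^{dH+1}$, so that $C_k(\bar\sigma_i)=\langle C_k,z_i\rangle$ with $\|z_i\|^2\le H+1\le\Gamma^2$. Let $W_i=I+\sum_{k\le i}C_kC_k^\top$. Since $C_1=0$, we have $\|z_i\|_{W_i}^2\le J\Gamma^2$.

The Cauchy–Schwarz inequality gives $\|C_{i+1}\|_{W_i^{-1}}\ge1$, and hence $\det W_{i+1}\ge2\det W_i$. Thus $\det W_{J+1}\ge2^{dH\iota}$. But the coefficient bounds after (7) give $\det W_{J+1}\le(dHKRT\iota)^{\mathcal O(dH)}$. This is a contradiction when $c_0$ is large enough. ∎

## Appendix B. Computing a design

The routine alternates optimistic value iteration [Jin et al., 2020] with collecting fresh data from the policies found so far, as in Zanette and Wainwright [2022]. We cannot store all these policies, so we repeatedly compress their mixture into one. Throughout, let

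$$\xi=\iota^2\sqrt{K/n},\qquad\zeta=2JHR\xi,\qquad\kappa_1=2\iota\sqrt d\,\kappa,\qquad\kappa_2=2HR\kappa,\qquad\varepsilon=6J\kappa_1\zeta .$$

Then $\rho_n=7\kappa_2\varepsilon$.

### B.1 Compressing a strategy

For $\vartheta\in\mathbb R^d$, define the log-barrier policy

$$\pi_\vartheta(a|x)=\frac1{\lambda(x)-\langle\vartheta,\varphi(x,a)\rangle},\tag{9}$$

where $\lambda(x)>\max_a\langle\vartheta,\varphi(x,a)\rangle$ normalizes the distribution. This is a form of inverse-gap weighting [Abe and Long, 1999].

Let $\varphi_\vartheta(x)=\sum_a\pi_\vartheta(a|x)\varphi(x,a)$. Averaging the denominator of (9) under $\pi_\vartheta$ gives $\lambda(x)=K+\langle\vartheta,\varphi_\vartheta(x)\rangle$. Hence

$$\frac1{\pi_\vartheta(a|x)}=K+\langle\vartheta,\varphi_\vartheta(x)-\varphi(x,a)\rangle .\tag{10}$$

Given a strategy $\sigma$, we match its mean features, as in imitation learning [Abbeel and Ng, 2004; Moulin et al., 2025]. In each layer $h$, we seek an approximate zero of

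$$F(\vartheta)=\sum_{x,a}\mu_h^\sigma(x,a)\big(\varphi_\vartheta(x)-\varphi(x,a)\big).$$

A trial visiting $(x,a)$ gives the unbiased estimate $\varphi(x,a')-\varphi(x,a)$, where $a'\sim\pi_\vartheta(\cdot|x)$. An empty trial gives zero.

**The routine $\mathrm{Compress}(\sigma)$** uses the recursive regularization of Allen-Zhu [2018]. It starts from the center $o_0=0$ and runs stages $k=0,\dots,S$, where $S=\log_2n$. Stage $k$ sets $\lambda_k=2^k/n$ and uses one batch to compute

$$\vartheta^{(1)}=o_k,\qquad\vartheta^{(i+1)}=o_k-\frac1{\lambda_ki}\sum_{l\le i}g_l\qquad(i=1,\dots,n),$$

where $g_l$ is the estimate of $F(\vartheta^{(l)})$. It then sets $\hat p_k=\vartheta^{(n+1)}$ and $o_{k+1}=(o_k+\hat p_k)/2$.

All layers share the same batches. The output has mass $|\sigma|$ and uses in each layer $h$ the policy (9) with that layer's final iterate $\vartheta_h=\hat p_S$.

For strategies of equal mass, define

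$$\mathrm{dist}(\sigma,\nu)=\max_h\Big(\sum_{x\in\mathcal X_h}|\mu^\sigma(x)-\mu^\nu(x)|+\|\bar\varphi_h(\sigma)-\bar\varphi_h(\nu)\|\Big).$$

**Lemma 5.** *With high probability, $\nu=\mathrm{Compress}(\sigma)$ satisfies $\mathrm{dist}(\sigma,\nu)\le2HR\xi$ and $\|\vartheta_h\|\le n\xi$ for all $h$.*

*Proof.* Differentiating (9) shows that the Jacobian of $\varphi_\vartheta(x)$ is

$$\sum_a\pi_\vartheta(a|x)^2\big(\varphi(x,a)-\tilde\varphi\big)\big(\varphi(x,a)-\tilde\varphi\big)^\top,$$

where $\tilde\varphi$ is the mean feature under weights proportional to $\pi_\vartheta^2$. This matrix lies between $0$ and $I$, so $F$ is the $1$-Lipschitz gradient of a convex function. Let $p_k$ be the unique solution of $F(p)=\lambda_k(o_k-p)$.

*Step 1: the error of one stage.* Put

$$v_i=\sum_{l\le i}\big(F(p_k)-g_l\big)=\lambda_ki\,(\vartheta^{(i+1)}-p_k).$$

Its increments have norm at most $4$. Let $y=\langle v_i,v_{i+1}-v_i\rangle/(4\|v_i\|)\in[-1,1]$, with $y=0$ if $v_i=0$. Monotonicity of $F$ makes the conditional mean of $y$ nonpositive, and

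$$\|v_{i+1}\|^2\le\tfrac{1+y}2(\|v_i\|+4)^2+\tfrac{1-y}2(\|v_i\|-4)^2 .$$

Following Pinelis [1994], we use a hyperbolic cosine potential. For $\alpha>0$, the function $z\mapsto\cosh(\alpha\sqrt z)$ is convex and increasing. Thus the conditional mean of $\cosh(\alpha\|v_{i+1}\|)$ is at most $\cosh(\alpha\|v_i\|)\cosh(4\alpha)$. It follows that $\mathbb E\cosh(\alpha\|v_n\|)\le e^{8\alpha^2n}$ and $\mathbb P(\|v_n\|\ge r)\le2e^{-r^2/(32n)}$. With high probability, all stages therefore satisfy

$$\lambda_k\|\hat p_k-p_k\|\le\delta:=\sqrt{32\iota/n}.$$

*Step 2: combining the stages.* By (10), $\langle\vartheta,F(\vartheta)\rangle\ge-K$. Hence $\|p_0\|\le\sqrt{Kn}$ and $\|F(p_0)\|\le\sqrt{K/n}$. The defining equations give

$$(p_{k+1}-p_k)+\frac{F(p_{k+1})-F(p_k)}{\lambda_{k+1}}=\frac{\hat p_k-p_k}2 .$$

The two terms on the left have nonnegative inner product, so each has norm at most $\delta/\lambda_{k+1}$. Summing over stages and adding the error of the last one yields

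$$\|\hat p_S\|\le\sqrt{Kn}+n\delta\le n\xi,\qquad\|F(\hat p_S)\|\le\sqrt{K/n}+(S+1)\delta\le\xi .$$

*Step 3: propagation through the layers.* Let $D_h$ be the $\ell_1$ distance between the state marginals of $\sigma$ and $\nu$ in layer $h$, so that $D_1=0$. The measure $\mu^\sigma(x)\pi_{\vartheta_h}(a|x)$ is at $\ell_1$ distance $D_h$ from $\mu_h^\nu$. Its mean feature differs from $\bar\varphi_h(\sigma)$ by $F(\vartheta_h)$. By Assumption 1, its next-state measure is thus within $R\xi$ of that of $\sigma$ in $\ell_1$. Therefore $D_{h+1}\le D_h+R\xi$ and $\|\bar\varphi_h(\sigma)-\bar\varphi_h(\nu)\|\le D_h+\xi$, which proves the lemma. ∎

**Lemma 6.** *Let $\nu$ be a multiple of a log-barrier policy with $\|\vartheta_h\|\le n\xi$. Let $\sigma$ be any strategy of the same mass with $\mathrm{dist}(\sigma,\nu)\le\zeta$. Then, for all $h$ and $v\in\mathbb R^d$,*

$$\langle\mu_h^\sigma,|v^\top\varphi|\rangle\le2\zeta\,\|v\|_{I+n\Sigma_h^\nu}.$$

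*Proof.* Normalize so that $\|v\|_{I+n\Sigma_h^\nu}=1$, and write $f=|v^\top\varphi|$ and $\pi=\pi_{\vartheta_h}$. Then $f\le1$ and $\langle\mu_h^\nu,f^2\rangle\le1/n$.

The function $1/\pi-K$ integrates to zero under $\mu_h^\nu$. By (10), it is a function of the state bounded by $\|\vartheta_h\|$, minus $\langle\vartheta_h,\varphi\rangle$. Hence $\langle\mu_h^\sigma,1/\pi\rangle\le K+n\xi\zeta$.

Let $\mu'(x,a)=\mu_h^\sigma(x,a)\min\{1,\mu^\nu(x)/\mu^\sigma(x)\}$. This removes mass at most $\zeta$ and ensures $\mu'(x,a)\le\mu^\nu(x)$. By the Cauchy–Schwarz inequality,

$$\langle\mu_h^\sigma,f\rangle\le\zeta+\sqrt{\langle\mu',1/\pi\rangle\langle\mu',\pi f^2\rangle}\le\zeta+\sqrt{K/n+\xi\zeta}\le2\zeta .\qquad∎$$

### B.2 Estimating uncertainty

We measure the error of LMS on random targets, following Osband et al. [2018] and Ash et al. [2022]. Let $\phi_1,\dots,\phi_n$ be the layer-$h$ features in a batch of $\nu$, and run $6\iota$ copies of (4) on them.

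Copy $k$ draws $q^k$ uniformly from $\{\pm1\}^d$. Its labels are $\langle\phi_i,q^k\rangle$ plus independent uniform signs. With $\bar w^k$ its average iterate, define for $x\in\mathcal X_h$

$$\hat u(x,a)=\min\Big\{1,\ \iota\max_k\big|\langle\varphi(x,a),\bar w^k-q^k\rangle\big|\Big\}.\tag{11}$$

**Lemma 7.** *Let $u(x,a)=\|\varphi(x,a)\|_{(I+n\Sigma_h^\nu)^{-1}}$. If (11) is computed in every layer, then with high probability $\hat u\le\kappa_1u$ everywhere and (D3) holds.*

*Proof.* The upper bound follows from Lemma 2 with $B=2\sqrt d$.

For the lower bound, fix $(x,a)$ with $z=\varphi(x,a)\ne0$. Write $u=u(x,a)$ and $z'=(I+n\Sigma_h^\nu)^{-1}z$. The variables $\langle z',\phi_i\rangle^2/u^2$ are independent, lie in $[0,1]$ and have total mean at most one. Their sum therefore exceeds $\iota+2$ with probability at most $e^{-\iota}$. Outside this event,

$$\|z'\|^2+\sum_i\langle z',\phi_i\rangle^2\le(\iota+3)u^2\le(\iota u/2)^2 .$$

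Condition on such features. The prediction $\langle z,\bar w^k\rangle$ is a linear combination of the labels, with coefficients $a_i$ that depend only on the features. So $\langle z,\bar w^k-q^k\rangle$ is a weighted sum of independent signs, with variance

$$s^2=\Big\|z-\sum_ia_i\phi_i\Big\|^2+\sum_ia_i^2 .$$

By the Cauchy–Schwarz inequality,

$$u^2=\Big\langle z-\sum_ia_i\phi_i,\,z'\Big\rangle+\sum_ia_i\langle\phi_i,z'\rangle\le s\,\iota u/2 .$$

The fourth moment of the sum of signs is at most $3s^4$. By the Paley–Zygmund inequality, its absolute value is at least $s/2\ge u/\iota$ with probability at least $3/16$. The copies are conditionally independent and $u\le1$, so $\mathbb P(\hat u(x,a)<u)\le2e^{-\iota}$.

Let $\mathcal X_{\rm bad}$ be the set of states where this failure occurs for some action, and let $\omega(x)=\max_\pi\mu^\pi(x)$. After the first layer, $\omega(x)\le\|\psi(x)\|_1$. Applying Assumption 1 to the sign of each coordinate of $\psi$ gives $\sum_x\omega(x)\le dHR$. Hence $\mathbb E\sum_{x\in\mathcal X_{\rm bad}}\omega(x)\le2dHKRe^{-\iota}$, and Markov's inequality proves (D3). ∎

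### B.3 The proof of Proposition 1

Write $c$ as in (1). **The routine $\mathrm{Design}(c,n)$** starts from $\nu_1=0$ and repeats the following for $j=1,\dots,J$.

1. Set $V_{H+1}=0$. For $h=H,\dots,1$, request a fresh batch of $\nu_j$. Use it to compute (11) in layer $h$, and to run (4) with labels $V_{h+1}(x_{h+1})$. With $\bar w_h$ the average iterate, let $Q_h$ be
$$\langle\varphi,\bar\theta_h+\bar w_h\rangle+(\kappa_2+1)\hat u$$
clipped to $[-2(H-h+1),\,2(H-h+1)]$. Let $V_h=\max_aQ_h$, and let $\pi_j$ be the greedy policy.
2. If $V_1(x_1)-b\le4\kappa_2\varepsilon$, return $(\nu_j,\hat u)$.
3. Otherwise, estimate $U_j=\langle\mu^{\pi_j},\hat u\rangle$ by its empirical mean $\widehat U_j$ over $8H\iota\sqrt n$ additional episodes of $\pi_j$.
4. Set
$$\sigma_j=\frac{\varepsilon}{J\max\{\varepsilon,\widehat U_j\}}\,\pi_j,\qquad\nu_{j+1}=\mathrm{Compress}(\nu_j+\sigma_j).$$

If no round returns, the routine outputs $(0,1)$. All masses are at most one, and only $\nu_{j+1}$ is carried from one round to the next. Claims 1, 2 and 4 of the proposition follow from this description. We prove claim 3 on the event that the high-probability estimates used below all hold.

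*Step 1: optimism.* In layer $h$, let $f=\langle\varphi,\bar\theta_h\rangle+PV_{h+1}$. The function $V_{h+1}$ is fixed before the batch for layer $h$. So Lemma 2 with $B=2HR$ gives $|\langle\varphi,\bar w_h\rangle-PV_{h+1}|\le\kappa_2u$.

The function $f+\hat u$ lies in the clipping range. Hence $\hat u\le Q_h-f\le3\kappa_2\hat u$ outside $\mathcal X_{\rm bad}$, while $|Q_h-f|\le4H-1$ everywhere.

Telescoping over layers gives $V_1(x_1)-b\ge\langle\mu^\pi,Q-f\rangle-c(\pi)$ for every $\pi$, with equality for $\pi_j$. Since $4He^{-\iota/2}\le\varepsilon$, we obtain

$$\langle\mu^\pi,\hat u\rangle-c(\pi)-\varepsilon\le V_1(x_1)-b\le3\kappa_2U_j-c(\pi_j)+\varepsilon .\tag{12}$$

If round $j$ returns, the left inequality gives (D2) and Lemma 7 gives (D3).

*Step 2: prices.* If round $j$ does not return, (12) gives $3\kappa_2U_j\ge c(\pi_j)+3\kappa_2\varepsilon$. As $c\ge0$, this implies $U_j\ge\varepsilon\ge1/\sqrt n$. A Chernoff bound then gives $U_j/2\le\widehat U_j\le2U_j$ with high probability. Therefore

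$$\langle\mu^{\sigma_j},\hat u\rangle\ge\frac\varepsilon{2J},\qquad c(\sigma_j)\le\frac{6\kappa_2\varepsilon}J .\tag{13}$$

By Lemma 5 and the triangle inequality, $\mathrm{dist}(\nu_j,\sum_{i<j}\sigma_i)\le\zeta$. Both $\nu_j$ and $\nu_j+\sigma_j$ thus have price at most $6\kappa_2\varepsilon+H\zeta\le\rho_n$. This proves (D1) and the claim about the prices of the batches.

*Step 3: termination.* Suppose that no round returns. We use a potential modeled on online $\ell_1$ Lewis weights [Woodruff and Yasuda, 2023]. Omitting zero feature vectors, define

$$M_{1,h}=\frac In,\qquad M_{j+1,h}=M_{j,h}+\Big\langle\mu_h^{\sigma_j},\ \frac{\varphi\varphi^\top}{\|\varphi\|_{M_{j,h}^{-1}}}\Big\rangle .$$

For $i\le j$, we have $|v^\top\varphi|\le\|v\|_{M_{j,h}}\|\varphi\|_{M_{i,h}^{-1}}$ and $\|v\|/\sqrt n\le\|v\|_{M_{j,h}}$. Expanding $\|v\|_{M_{j,h}}^2$ and dividing by $\|v\|_{M_{j,h}}$ gives

$$\|v\|_{M_{j,h}}\le\frac{\|v\|}{\sqrt n}+\sum_{i<j}\langle\mu_h^{\sigma_i},|v^\top\varphi|\rangle .$$

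The total mass of the $\sigma_i$ is at most one, so $M_{j,h}\preceq4I$ for $j\le J+1$. By Lemma 6, also $M_{j,h}\preceq9\zeta^2(I+n\Sigma_h^{\nu_j})$. Lemma 7 then shows that $\hat u\le3\kappa_1\zeta\|\varphi\|_{M_{j,h}^{-1}}$ in round $j$.

Using $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, followed by (13), we get

$$\prod_h\frac{\det M_{j+1,h}}{\det M_{j,h}}\ge1+\sum_h\big\langle\mu_h^{\sigma_j},\|\varphi\|_{M_{j,h}^{-1}}\big\rangle\ge1+\frac\varepsilon{6J\kappa_1\zeta}=2 .$$

Multiplying over all rounds gives $2^{dH\iota}\le(4n)^{dH}$, which contradicts $2^\iota>4T$. Hence some round returns, and its output is an $n$-design. ∎
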